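\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,enumerate,fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Attainable classification errors in multiclass discrimination from Markov data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $R_l$ be the Bayes risk for inferring the present class of a stationary hidden Markov
model from the present observation and the $l$ observations before it. For finitely many
classes, positive transition probabilities and positive densities, Christensen, Irle and
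Willert proved that $R_l$ converges exponentially fast. We prove the exact converse. A sequence
in $(0,1)$ is the risk sequence of such a model if and only if it is nonincreasing and
converges exponentially fast to a positive limit. So their assumptions imply nothing further
about the risks. In particular, the benefit of memory may be concentrated at any chosen lags,
and an exact rate of convergence need not exist.

This freedom does not depend on a special choice of the chain. For almost every transition
matrix, and for every positive two-class matrix with distinct rows, the densities can be chosen
so that the gains $R_{l-1}-R_l$ equal any prescribed numbers in $[0,\theta^l]$, where
$\theta>0$ depends only on the matrix. Even with two classes and binary observations, the lags
at which the risk decreases can form an arbitrary set of positive integers.
\end{abstract}

\section{Introduction}

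The task in pattern recognition is to name a class $Y$ from a finite set $M$ after seeing an
observation $X\in\X$. No rule does better than the choice of a class of largest posterior
probability, and the error probability of this choice,
\[
1-E\max_y P(Y=y\mid X),
\]
is the Bayes risk; see \cite{DGL}. When the objects to be classified arrive as a dependent
sequence, like the letters of a handwritten text, earlier observations also say something about
the present class. For a stationary process $(X_t,Y_t)_{t\in\mathbb Z}$ write
$X_{-l}^0=(X_{-l},\ldots,X_0)$. The Bayes risk with memory $l$ is
\[
R_l=1-E\max_y P(Y_0=y\mid X_{-l}^0),\qquad l=0,1,\ldots
\]
These numbers decrease to the Bayes risk $R^*$ given the entire past. We call
\[
g_l=R_{l-1}-R_l,\qquad l\in\N=\{1,2,\ldots\},
\]
the \emph{gain} at lag $l$.

Christensen, Irle and Willert \cite{CIW} studied these risks in hidden Markov models with
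positive transition probabilities and positive densities. By their Theorem 2.5, each such model
has a constant $\gamma<1$ with $|R_l-R_{l+k}|\le\gamma^{l+1}$ for all $l,k\in\N$. Hence
\begin{equation}\label{eq:CIW}
0\le R_l-R^*\le\gamma^{l+1},\qquad l\in\N.
\end{equation}
This bound and their experiments led them to recommend memory $l=1$.

One might hope for more than \eqref{eq:CIW}, since the whole past acts on the present through a
single finite chain. Are the gains roughly decreasing? Does the first lag yield a definite
share of $R_0-R^*$? If many consecutive lags bring no gain, may one stop there? Does
$(R_l-R^*)^{1/l}$ converge? We answer all these questions in the negative by determining the
set of all risk sequences.

Upper bounds of the type \eqref{eq:CIW} belong to the theory of filter forgetting, see
\cite{AZ,LGM} and \cite[Section 4.3]{CMR}. The positivity assumptions were weakened by Lember
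\cite{Lember} for smoothing probabilities and by Travers \cite{Travers} for conditional
entropies. Sharan, Kakade, Liang and Valiant \cite{SKLV} gave upper and lower bounds on the
window needed to predict the next observation, and Pambukyan and Nersisyan \cite{PN} compared
sliding-window detectors with the Bayes filter under slow switching. Closer to our question is
the work of Ordentlich and Weissman \cite{OW}, who characterized when the present observation
alone is optimal, that is, when $R_0=R^*$; see also \cite{LB}. The closest result in spirit is
that of Cover and Van Campenhout \cite{CVC}: for finitely many measurements, every ordering of
the Bayes risks of their subsets which respects inclusion can occur. There the measurements may
be given an arbitrary dependence. Here infinitely many risks are prescribed exactly, while all
lags are governed by one finite transition matrix and one family of densities. We know of no
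earlier result of this kind for hidden Markov models.

One idea is borrowed from Rabin \cite{Rabin}. A finite probabilistic automaton can store its
input as the digits of a probability, and a threshold can then read these digits. We use this
in Lemma \ref{lem:tail} and Theorem \ref{thm:binary}.

Throughout, a \emph{model} is a stationary hidden Markov model with $2\le|M|<\infty$. Thus
$(Y_t)$ is a stationary Markov chain with transition matrix $T=(p_{ij})$ and marginal
distribution $\pi$. Given this chain, the $X_t$ are independent, and $X_t$ has distribution
$Q(\cdot,Y_t)$ with density $f_{Y_t}$ with respect to a fixed $\sigma$-finite measure. Our
$R_l$ is the stationary risk, written $R_l^*$ in \cite{CIW}. All our examples have a countable
alphabet $\X$ with counting measure. If each letter is replaced by a uniformly distributed point
of its own subinterval, they become examples with Lebesgue densities on $[0,1)$ and the same
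risks.

In Section \ref{sec:main} we show that every nonincreasing sequence in $(0,1)$ which converges
exponentially fast to a positive limit is a risk sequence. In Section \ref{sec:fixed} the
transition matrix is given and only the densities may be chosen. That section ends with an
example with two classes and two letters. The constructions needed for Section \ref{sec:main}
are carried out in Section \ref{sec:proofs}.

\section{Attainable Risk Sequences}\label{sec:main}

The assumption of \cite{CIW} is the following.

\medskip
$(A)$\quad $p_{ij}>0$ for all $i,j\in M$, and $f_y(x)>0$ for all $y\in M$, $x\in\X$.
\medskip

We say that a model has \emph{bounded likelihood ratios} if
$\sup_{x,y,y'}f_y(x)/f_{y'}(x)<\infty$. As an intermediate step we allow densities with zeros.
A model is called \emph{admissible} if $\X$ is countable and all $p_{ij}$ are positive.

\begin{remark}\label{rem:notation}
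It is convenient to use the success probabilities $S_l=1-R_l=S_0+g_1+\cdots+g_l$. We regard
$\pi$ as a row vector, denote the unit columns by $e_y$ and their sum by $\one$, and set
$p=\min_{i,j}p_{ij}$. Then $p\le1/|M|\le1/2$. In an admissible model let
$F_x=\diag(f_y(x))_{y\in M}$. The probabilities $P(X_{-l}^{-1}=x_{-l}^{-1},Y_0=y)$, $y\in M$,
form the row vector
\begin{equation}\label{eq:b}
b=\pi\,(TF_{x_{-l}})\cdots(TF_{x_{-1}})\,T ,
\end{equation}
which equals $\pi$ for $l=0$. Suppressing the dependence of $b$ on the word, we have
\begin{equation}\label{eq:S}
S_l=\sum_{x_{-l}^0}\max_y\, b(y)f_y(x_0),\qquad\qquad p\cdot b\one\le b(y)\le b\one .
\end{equation}
\end{remark}

We need four lemmas, whose proofs are postponed to Section \ref{sec:proofs}. The first places
almost the whole possible gain at one lag.

\begin{lemma}\label{lem:step}
For $k\in\N$ and $\varepsilon>0$ there is an admissible model with $S_0\le\varepsilon$,
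$g_k\ge1-\varepsilon$, and $g_l=0$ for all $l\ne k$.
\end{lemma}

Only finitely many such models can be combined if $M$ is to remain finite. The second lemma
controls infinitely many lags with one finite set of classes, and it allows rates of decay
arbitrarily close to $1$.

\begin{lemma}\label{lem:tail}
Let $D\in\N$, and let $d_1,d_2,\ldots\ge0$ satisfy $\sum_l 8^{l/D}d_l\le2^{-D-3}$. Then there
is an admissible model with $g_l=d_l$ for all $l\in\N$.
\end{lemma}

The remaining lemmas combine models and remove zeros from the densities. In both, the effect on
the risks is given by an identity. An approximation would not suffice, because the prescribed
gains may be zero or arbitrarily small.

\begin{lemma}\label{lem:switch}
Consider finitely many admissible models with success probabilities $S_l^{(j)}$ and gains
$g_l^{(j)}$. Let $q_j>0$ be weights with sum $1$, and let $0<a<1$. Then there is an admissible
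model with
\[
S_0=\sum_j q_jS_0^{(j)},\qquad
g_l=\sum_j q_j\bigl(a+(1-a)q_j\bigr)^l g_l^{(j)},\quad l\in\N .
\]
\end{lemma}

\begin{lemma}\label{lem:pos}
Consider an admissible model with success probabilities $S_l$, and let $0<\kappa<1$. Then there
is a model which satisfies $(A)$, has a countable alphabet and bounded likelihood ratios, and
has the success probabilities $\kappa S_l$, $l\ge0$.
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For a real sequence $(r_l)_{l\ge0}$ the following are equivalent.
\begin{enumerate}[(i)]
\item Some model satisfying $(A)$ has $R_l=r_l$ for all $l\ge0$.
\item We have $1>r_0\ge r_1\ge\cdots$, the limit $r^*=\lim_l r_l$ is positive, and
$r_l-r^*=O(\rho^l)$ for some $0<\rho<1$.
\end{enumerate}
The model in (i) can be chosen with a countable alphabet and bounded likelihood ratios.
\end{theorem}

\begin{proof}
Assume (i). The risks are nonincreasing, $R_0\le1-1/|M|$, and the convergence is exponential by
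\eqref{eq:CIW}. Given the entire past, class $y$ has posterior probability at least
$pf_y(X_0)/\max_{y'}f_{y'}(X_0)>0$. Since $|M|\ge2$, the largest posterior probability is
almost surely less than $1$, and so $R^*>0$.

Assume (ii). Fix $\kappa\in(1-r^*,1)$ and set
\[
s=\frac{1-r_0}{\kappa},\qquad d_l=\frac{r_{l-1}-r_l}{\kappa}.
\]
By Lemma \ref{lem:pos} it suffices to find an admissible model with $S_0=s$ and $g_l=d_l$ for
all $l$. We have $s>0$ and $s+\sum_l d_l=(1-r^*)/\kappa<1$. So there is $0<\varepsilon<s/2$
with
\begin{equation}\label{eq:budget}
s+\varepsilon+(1-\varepsilon)^{-2}\sum_l d_l<1 .
\end{equation}
Choose $a_0\in(\rho,1)$ and then $D\in\N$ with $8^{1/D}\rho<a_0$. As $d_l=O(\rho^l)$, there is
$L\in\N$ with
\begin{equation}\label{eq:L}
\sum_{l>L}8^{l/D}\frac{d_l}{\varepsilon a_0^l}\le2^{-D-3}.
\end{equation}
Finally choose $a\in[a_0,1)$ with $a^L\ge1-\varepsilon$. We apply Lemma \ref{lem:switch} to
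three kinds of models.

For each $k\le L$ with $d_k>0$ we take a model from Lemma \ref{lem:step}, with gain
$h_k\ge1-\varepsilon$ at lag $k$. The continuous function $q\mapsto q(a+(1-a)q)^kh_k$ vanishes
at $0$ and is at least $(1-\varepsilon)^2q$. So it takes the value $d_k$ at some point $q_k$
with $0<q_k\le(1-\varepsilon)^{-2}d_k$. This model receives the weight $q_k$.

Next we take, with weight $\varepsilon$, a model whose gain is $0$ at the lags $l\le L$ and
\[
\frac{d_l}{\varepsilon\,(a+(1-a)\varepsilon)^l}\qquad\text{at the lags } l>L .
\]
It exists by \eqref{eq:L} and Lemma \ref{lem:tail}.

The remaining weight $q_0=1-\varepsilon-\sum_kq_k$ exceeds $s$ by \eqref{eq:budget}. The models
chosen so far contribute to $S_0$ an amount
$s'\le\varepsilon\sum_kq_k+\varepsilon\le2\varepsilon<s$. Hence $(s-s')/q_0\in(0,1)$. We give
the weight $q_0$ to a model with a constant observation and i.i.d.\ classes, whose
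probabilities are positive and have maximum $(s-s')/q_0$. All its gains vanish.

Lemma \ref{lem:switch} now gives $S_0=s$ and $g_l=d_l$ for every $l\in\N$.
\end{proof}

\begin{remark}\label{rem:consequences}
\begin{enumerate}[(i)]
\item Under $(A)$ we may have $R_0=\cdots=R_{1000}=0.99$ and $R_{1001}=R^*=0.01$. The kernel
rule with memory $l$ of \cite[Theorem 3.1]{CIW} has limiting risk $R_l$, so its limiting risks
can also follow any of the sequences in Theorem \ref{thm:main}.

\item Let $n(l)$ be the least factorial which is at least $l$, and take
$r_l=\frac14+\frac14\rho^{n(l)}$. Then $R_l>R^*$ for all $l$, and
\[
\liminf_l\,(R_l-R^*)^{1/l}=0,\qquad \limsup_l\,(R_l-R^*)^{1/l}=\rho .
\]
So \eqref{eq:CIW} has no general exponential counterpart from below, even when no finite memory
is optimal.

\item Finite alphabets do not suffice for Theorem \ref{thm:main}. For fixed finite $M$ and
$\X$, the vector $(g_1,\ldots,g_n)$ is by \eqref{eq:S} a locally Lipschitz function of finitely
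many parameters. Its range is therefore a Lebesgue null set for large $n$. If the $d_l$ are
independent and uniform on $[0,4^{-l}]$, then almost surely no model with $(A)$ and a finite
alphabet has the risks $r_l=\frac12-d_1-\cdots-d_l$.
\end{enumerate}
\end{remark}

Any further conclusion about the risks thus requires a further assumption. The following one
justifies stopping at the first lag without gain. It holds, for example, for normal densities
with a common covariance matrix whose means are the distinct vertices of a polytope, as one sees
by taking distant half-spaces for $B$.

\begin{proposition}
Suppose that for all $y\in M$ and $\varepsilon>0$ there is a set $B$ with $Q(B,y)>0$ and
$Q(B,y')\le\varepsilon Q(B,y)$ for all $y'\ne y$. Then $R_l=R_{l+1}$ implies $R_l=R^*$.
\end{proposition}

\begin{proof}
Let $\delta$ be an optimal rule with memory $l$, let $\delta'$ be any rule with memory $l$, and
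put
\[
\Delta(y)=P\bigl(\delta'(X_{-l}^0)\ne Y_0,\,Y_{-l-1}=y\bigr)
-P\bigl(\delta(X_{-l}^0)\ne Y_0,\,Y_{-l-1}=y\bigr).
\]
The rule which follows $\delta'$ if $X_{-l-1}\in B$ and $\delta$ otherwise has risk
$R_l+\sum_yQ(B,y)\Delta(y)$. This is at least $R_{l+1}=R_l$ for every $B$. The assumption gives
$\Delta(y)\ge0$ for every $y$. So $\delta$ is optimal even among rules which know $Y_{-l-1}$.
Given $Y_{-l-1}$ and $X_{-l}^0$, the earlier observations are independent of $Y_0$. Hence
$R^*\ge R_l$.
\end{proof}

\section{Prescribed Gains for a Given Chain}\label{sec:fixed}

In Theorem \ref{thm:main} the chain, including its number of classes, depends on the sequence.
In an application the chain is given, for instance by a language, and only the features can be
chosen. We show that all sufficiently small gains can still be prescribed. We assume:

\medskip
$(B)$\quad All $p_{ij}$ are positive, and for each $i\in M$ there is $j(i)\in M$ such that
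$y\mapsto p_{y,j(i)}/p_{yi}$ has a unique minimizer $\sigma(i)$.
\medskip

A positive matrix satisfies $(B)$ if none of its $2\times2$ minors vanishes. So $(B)$ holds for
almost every transition matrix. For a positive matrix with two classes it says just that the
rows differ, that is, that the classes are not i.i.d.

\begin{theorem}\label{thm:fixed}
Let $T$ satisfy $(B)$. Then there is $\theta>0$ with the following property. Whenever
$0\le d_l\le\theta^l$ for all $l\in\N$, there are positive densities on a countable alphabet,
with bounded likelihood ratios, for which the model with transition matrix $T$ has
\[
R_{l-1}-R_l=d_l\qquad\text{for all } l\in\N .
\]
\end{theorem}

\begin{proof}
For each $k$ we shall construct a letter $c_k$ for which the optimal decision depends only on
whether one particular word of length $k$ precedes it. The frequency of $c_k$ then regulates the
gain at lag $k$ and no other gain.

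\emph{Step 1: constants.} Note that $j(i)\ne i$. Let $s_i\in[p,1/p]$ be the minimum in $(B)$.
The vector $T(e_{j(i)}-s_ie_i)$ vanishes at $\sigma(i)$. There is $0<u\le1/2$ such that, for
every $i$, its other entries lie in $[2u,1]$. Set
\[
\delta=\frac{p^2u}{8},\qquad \eta=\frac{p^2u\delta}{8},\qquad
\theta=\frac{p}{32}\cdot\frac{\eta u}{16}.
\]
Let $\alpha_i$ be the vector with entry $1$ at $i$, entry $\eta$ at $j(i)$, and entries $\eta^2$
elsewhere. Put $A_i=\diag(\alpha_i)$.

\emph{Step 2: one step back in time.} For $|\tau|\le\delta$ we say that a column $v$ has
\emph{type} $(i,\tau)$ if
\[
v(j(i))=1,\qquad v(i)=\tau-s_i,\qquad |v(y)|\le p\delta/2\ \text{ for all other } y .
\]
For such $v$ put $h=Tv$ and $i'=\sigma(i)$. Each entry of $h$ differs by at most $p\delta/2$
from that of $T(e_{j(i)}-s_ie_i)+\tau Te_i$. Therefore
\begin{gather}
u\le h(y)\le2\ \text{ for } y\ne i',\qquad |h(i')|\le2\delta,\label{eq:h1}\\
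h(i')\le-p\delta/2\ \text{ if }\tau=-\delta,\qquad
h(i')\ge p\delta/2\ \text{ if }\tau=\delta.\label{eq:h2}
\end{gather}
We draw three conclusions.
\begin{enumerate}[(a)]
\item Let $\phi$ be a positive vector with $\max_{y\ne i'}\phi(y)\ge\frac p2\,\phi(i')$. By
\eqref{eq:h1}, every entry of $T\diag(\phi)h$ is at least $(p^2u/2-2\delta)\phi(i')>0$. The
choice $\phi=\one$ gives $\pi h=\pi Th>0$.

\item If $\tau=-\delta$, every entry of $TA_{i'}h$ is at most $-p^2\delta/2+2\eta\le-\eta$.

\item Define $v'$ by $A_{i'}h=\eta h(j(i'))\,v'$. The scalar factor is at least $\eta u$, and
$v'(j(i'))=1$. For $y\ne i',j(i')$ we have $0\le v'(y)\le2\eta/u\le p\delta/2$. So $v'$ has type
$(i',\tau')$ with $\tau'=v'(i')+s_{i'}$, provided that $|\tau'|\le\delta$. If $\tau=\pm\delta$,
then \eqref{eq:h1} and \eqref{eq:h2} give
\[
\pm v'(i')\ge\frac{p\delta}{4\eta}=\frac{2}{pu}>s_{i'}+\delta .
\]
Thus $\tau'<-\delta$ if $\tau=-\delta$, and $\tau'>\delta$ if $\tau=\delta$.
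\end{enumerate}

\emph{Step 3: thresholds.} Fix $i_0\in M$, and put $j_0=j(i_0)$ and $i_{n+1}=\sigma(i_n)$. For
$t\in I_0=[-\delta,\delta]$ define
\[
v_0(t)=e_{j_0}-(s_{i_0}-t)e_{i_0},\qquad v_{n+1}(t)=A_{i_{n+1}}Tv_n(t).
\]
We claim that there are compact intervals $I_0\supseteq I_1\supseteq\cdots$ and continuous maps
$\tau_n$ of $I_n$ onto $[-\delta,\delta]$ with the following property. For $t\in I_n$, the
vector $v_n(t)$ is a multiple of a vector of type $(i_n,\tau_n(t))$, with a factor at least
$(\eta u)^n$.

For $n=0$ take $\tau_0(t)=t$. Given $I_n$, the number $\tau'$ in (c) is a continuous function of
$t\in I_n$ whose range contains $[-\delta,\delta]$. It therefore maps some compact subinterval
$I_{n+1}$ onto $[-\delta,\delta]$. We let $\tau_{n+1}$ be its restriction, and (c) completes the
induction.

For $k\in\N$ choose $t_k\in I_{k-1}$ with $\tau_{k-1}(t_k)=-\delta$. By (b), all entries of
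$Tv_k(t_k)$ are at most $-(\eta u)^k$. Hence
\[
G_k=-16^{-k}\,\pi Tv_k(t_k)\ge(\eta u/16)^k .
\]
The numbers $\nu_k=d_k/G_k$ satisfy $0\le\nu_k\le(p/32)^k$, so that $\sum_k\nu_k\le p/16$.

\emph{Step 4: densities.} Let $\psi_k$ have entry $1$ at $j_0$, entry $s_{i_0}-t_k\in[p/2,2/p]$
at $i_0$, and entries $p$ elsewhere. Let $\beta_i$ have entry $1$ at $i$ and entries $p$
elsewhere. The alphabet consists of letters $a_i$ and $o_i$ for $i\in M$, and letters $c_k$ for
those $k$ with $d_k>0$. The vectors $f(x)=(f_y(x))_{y\in M}$ are
\[
f(a_i)=\alpha_i/16,\qquad f(c_k)=\nu_k\psi_k,\qquad f(o_i)=w_i\beta_i ,
\]
where the $w_i$ are chosen as follows. The entries of $\sum_if(a_i)$ and of $\sum_kf(c_k)$ are
at most $1/8$. So $\varrho=\one-\sum_if(a_i)-\sum_kf(c_k)$ has entries in $[3/4,1]$. The
equation $\sum_iw_i\beta_i=\varrho$ is solved by
\[
w_i=\frac1{1-p}\Bigl(\varrho(i)-\frac{p\sum_y\varrho(y)}{1-p+|M|p}\Bigr).
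\]
Since $|M|p\le1$, the subtracted term is at most $1/(2-p)\le2/3$, and so $w_i>0$. Thus the $f_y$
are positive probability densities with bounded likelihood ratios. Moreover, for every
$i'\in M$ and every letter $x\ne a_{i'}$, the vector $\phi=f(x)$ satisfies the condition in (a).

\emph{Step 5: risks.} Consider the maximum in \eqref{eq:S}. For $x_0\in\{a_i,o_i\}$ it is
attained at $y=i$, whatever the past. For $x_0=c_k$ it is attained at $j_0$ or $i_0$ and equals
\[
\nu_k\max\{b(j_0),(s_{i_0}-t_k)b(i_0)\}=\nu_kb(j_0)+\nu_k\bigl(b\,v_0(t_k)\bigr)^-,
\]
where $z^-=\max\{-z,0\}$. The sum of $b$ over all words $x_{-l}^{-1}$ is $\pi$. Hence, with a
constant $C$ that does not depend on $l$,
\begin{equation}\label{eq:neg}
S_l=C+\sum_k\nu_k\sum_{x_{-l}^{-1}}\bigl(b\,v_0(t_k)\bigr)^- .
\end{equation}
Fix $k$ and a word $x_{-l}^{-1}$. Let $n\le\min\{k,l\}$ be the largest number such that
$x_{-r}=a_{i_r}$ for $1\le r\le n$. By \eqref{eq:b},
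\[
b\,v_0(t_k)=16^{-n}\,\pi\,(TF_{x_{-l}})\cdots(TF_{x_{-n-1}})\,Tv_n(t_k).
\]
If $n<k$, then $t_k\in I_n$, and either $n=l$ or $x_{-n-1}\ne a_{i_{n+1}}$. In both cases the
expression is positive by (a). If $n=k$, which requires $l\ge k$, it is negative for all choices
of the earlier letters. Since $\sum_xF_x$ is the identity matrix, its sum over these letters is
$-G_k$. So \eqref{eq:neg} becomes
\[
S_l=C+\sum_{k\le l}\nu_kG_k=C+d_1+\cdots+d_l .\qedhere
\]
\end{proof}

\begin{remark}
The proof gives $\theta=2^{-15}p^5u^3$, and we have not tried to optimize this value. Some
assumption on $T$ is needed, since all gains vanish for i.i.d.\ classes. For $|M|\ge3$ we do not
know whether the conclusion holds for every positive matrix whose rows are not all equal.
\end{remark}

\subsection*{Binary observations}

By Remark \ref{rem:consequences}(iii), the values of the gains cannot be prescribed freely when
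the alphabet is finite. The set of lags with positive gain can still be prescribed, already in a
one-parameter family of models of the smallest size. Let $M=\X=\{+1,-1\}$, where we abbreviate
the two values by their signs, and let
\begin{equation}\label{eq:binary}
T=\frac1{10}\begin{pmatrix}1&0\\0&1\end{pmatrix}
+\frac9{10}\begin{pmatrix}q&1-q\\q&1-q\end{pmatrix},\qquad
f_y(y)=\frac23,\quad f_y(-y)=\frac13 .
\end{equation}
Here $q=\pi(+)$.

\begin{theorem}\label{thm:binary}
For every set $\Lambda\subseteq\N$ there is $q\in[7/27,10/27]$ such that the model
\eqref{eq:binary} has $R_l<R_{l-1}$ if and only if $l\in\Lambda$.
\end{theorem}

\begin{proof}
By Bayes' formula, $P(Y_0=+\mid X_{-l}^{-1}=x_{-l}^{-1})$ equals
$\zeta=\Psi_{x_{-1}}\circ\cdots\circ\Psi_{x_{-l}}(q)$, where
\[
\Psi_+(z)=\frac{9q}{10}+\frac1{10}\cdot\frac{2z}{1+z},\qquad
\Psi_-(z)=\frac{9q}{10}+\frac1{10}\cdot\frac{z}{2-z}.
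\]
Both maps are strictly increasing, have Lipschitz constant $1/5$ on $[0,1]$, and take values in
$I=[9q/10,(9q+1)/10]$. This interval contains $q$. Evaluation at its endpoints, using
$1/9<q<8/9$, gives
\begin{equation}\label{eq:sep}
\Psi_-(z)<q<\Psi_+(z)\qquad\text{for all } z\in I .
\end{equation}
If $x_0=-$, the optimal decision is $-$, because $\zeta\le13/30<2/3$. If $x_0=+$, it is the sign
of $\zeta-1/3$.

Define signs $\omega_1=+,\omega_2,\ldots$ by requiring that $\omega_{l+1}\ne\omega_l$ exactly
for $l\in\Lambda$. The limits
\[
z_n=\lim_{N\to\infty}\Psi_{\omega_{n+1}}\circ\cdots\circ\Psi_{\omega_N}(q)\in I,\qquad n\ge0,
\]
exist uniformly in $q$ and so are continuous in $q$. The point $1/3$ is the right endpoint of
$I$ for $q=7/27$ and the left endpoint for $q=10/27$. We can therefore fix $q$ with $z_0=1/3$.
Then $1/3=\Psi_{\omega_1}\circ\cdots\circ\Psi_{\omega_n}(z_n)$ for all $n$, and $z_n-q$ has the
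sign $\omega_{n+1}$ by \eqref{eq:sep}.

It follows from \eqref{eq:sep} and strict monotonicity that $\zeta\ne1/3$. More precisely,
$\zeta-1/3$ has the sign $-\omega_n$ if $n\le l$ is the first index with $x_{-n}\ne\omega_n$,
and the sign $-\omega_{l+1}$ if there is no such index. So the optimal rule is unique for each
memory. The rules with memories $l-1$ and $l$ agree, except possibly on the word with $x_0=+$
and $x_{-n}=\omega_n$ for $1\le n\le l$. This word has positive probability, and on it they
decide $-\omega_l$ and $-\omega_{l+1}$, respectively. Hence $R_l<R_{l-1}$ if and only if
$\omega_l\ne\omega_{l+1}$.
\end{proof}

For a suitable $q$, for example, one more past observation lowers the risk exactly when its lag
is a prime number.

\section{Proofs for Section \ref{sec:main}}\label{sec:proofs}

We write $[N]=\{1,\ldots,N\}$. A \emph{fresh} symbol is uniformly distributed and independent of
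all other random choices.

\begin{proof}[Proof of Lemma \ref{lem:step}]
We use a shift register with random interruptions. Let $N\ge3$, and let the $X_t$ be i.i.d.\ and
uniform on $[N]$. A register $W_t\in[N]^k\cup\{*\}$ is updated by one of three moves, chosen
independently over time and independently of the observations:
\begin{itemize}
\item with probability $1/N$, we set $W_t=*$;
\item with probability $1/N$, we fill $W_t$ with $k$ fresh symbols;
\item otherwise we shift, $W_t=(X_{t-1},W_{t-1}^1,\ldots,W_{t-1}^{k-1})$, using fresh symbols in
place of the entries of $W_{t-1}$ if $W_{t-1}=*$.
\end{itemize}
Given the moves, either $W_t=*$, or each entry $W_t^j$ is a fresh symbol or a copy of $X_{t-j}$.
This defines a stationary process. The class $Y_t=(X_t,W_t)$ is a Markov chain with positive
transition probabilities, so the model is admissible.

Let $l<k$. Given $X_{-l}^0$ and $W_0\ne*$, the entry $W_0^k$ is uniform. So each class with a
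register different from $*$ has posterior probability at most $1/N$, while the class $(X_0,*)$
has posterior probability exactly $1/N$. Hence $S_l=1/N$.

The class $Y_0$ is a function of $X_{-k}^0$, the moves and the fresh symbols. So $S_l=S_k$ for
$l\ge k$. If the last $k$ moves are shifts, then $W_0=(X_{-1},\ldots,X_{-k})$. Thus
$S_k\ge(1-2/N)^k$ and $g_k\ge1-(2k+1)/N$. It remains to take $N\ge(2k+1)/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
We first build $D$ interleaved registers of Rabin's type. Let $\beta=2^{-1/D}$, and let the
$\xi_t$ be i.i.d.\ uniform signs. Define $C_t\in\{\pm1\}^D$ by the following independent
choices. For $i\ge2$, the sign $C_t^i$ is a copy of $C_{t-1}^{i-1}$ with probability $\beta$.
The sign $C_t^1$ is a copy of $\xi_{t-1}$ with probability $\beta/2$ and a copy of $C_{t-1}^D$
with probability $\beta/2$. A sign which is not copied is fresh. Each line of copies, traced
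backwards, ends almost surely. So this defines a stationary Markov chain $(\xi_t,C_t)$, and all
its transition probabilities are positive.

The sign $C_0^i$ is a copy of $\xi_{-i-nD}$ with probability $\frac12\beta^i4^{-n}$ for each
$n\ge0$, and otherwise it stems from a fresh sign. The lines belonging to different $i$ use
disjoint sets of random choices and of variables $\xi_t$. Therefore
\begin{equation}\label{eq:product}
P(C_0=c\mid\xi_{-l}^0)=\prod_{i=1}^D\frac{1+c^im_{i,l}}2,\qquad
m_{i,l}=\frac{\beta^i}2\sum_{n\ge0:\ i+nD\le l}4^{-n}\xi_{-i-nD}.
\end{equation}
The variables $m_{1,l},\ldots,m_{D,l}$ are independent, have mean $0$, and are bounded in
modulus by $2/3$. In particular, the probabilities in \eqref{eq:product} are at least $6^{-D}$.

Next we add a random threshold. Write $k\in\N$ as $k=i+nD$ with $i\in[D]$ and $n\ge0$, and set
\[
i(k)=i,\qquad t_k=\frac{\beta^i}2\sum_{r=0}^{n-1}4^{-r}.
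\]
Set also $i(0)=1$ and $t_0=2/3$. With $N=12\cdot6^D$ define
\[
w_k(c)=\begin{cases}
(1-c^{i(k)}t_k)/4&\text{if } c^j=1\text{ for all } j\ne i(k),\\
1/N&\text{otherwise.}
\end{cases}
\]
The first case applies to two vectors $c$ and gives values in $[1/12,5/12]$. Let
$\lambda(\cdot\mid c,k)$ be the distribution on $[N]$ which gives mass $w_k(c)$ to $1$ and equal
masses to the other points. All its masses are positive, and the largest is $w_k(c)$.

Let the $K_t$ be i.i.d.\ with a distribution $(\nu_k)_{k\ge0}$ to be chosen, and independent of
$(\xi,C)$. Given all these variables, let the $Z_t$ be independent with distributions
$\lambda(\cdot\mid C_t,K_t)$. Put
\[
Y_t=(\xi_t,C_t,Z_t),\qquad X_t=(\xi_t,K_t).
\]
Let $\bar\lambda(z\mid c)=\sum_k\nu_k\lambda(z\mid c,k)>0$. Given the past, the event
$\{Y_t=(\xi,c,z),\,K_t=k\}$ has probability
\[
\Bigl[P\bigl(\xi_t=\xi,C_t=c\mid\xi_{t-1},C_{t-1}\bigr)\,\bar\lambda(z\mid c)\Bigr]\cdot
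\frac{\nu_k\lambda(z\mid c,k)}{\bar\lambda(z\mid c)} .
\]
The first factor is a positive transition probability from $Y_{t-1}$ to $Y_t$. The second is a
distribution of $k$ which depends only on $Y_t$. So we have an admissible model.

Given $X_{-l}^0$ with $K_0=k$, the largest posterior probability of a class is
$\max_cw_k(c)P(C_0=c\mid\xi_{-l}^0)$. The two special vectors $c$ give at least
$6^{-D}/12=1/N$, and the others give at most $1/N$. With $m=m_{i(k),l}$ the maximum is thus
\[
\frac{\max\{(1+m)(1-t_k),\,(1-m)(1+t_k)\}}8\prod_{j\ne i(k)}\frac{1+m_{j,l}}2 .
\]
The numerator equals $1-mt_k+|m-t_k|$, and $E|m-t_k|=t_k+2E(m-t_k)^+$. By independence,
\begin{equation}\label{eq:Stail}
S_l=2^{-D-2}\sum_{k\ge0}\nu_k\Bigl(1+t_k+2E\bigl(m_{i(k),l}-t_k\bigr)^+\Bigr).
\end{equation}
If $k=0$ or $l<k$, then $m_{i(k),l}\le t_k$, and the expectation vanishes. If
$l\ge k=i+nD\ge1$, then
\[
\frac2{\beta^i}(m_{i,l}-t_k)=\sum_{r=0}^{n-1}4^{-r}(\xi_{-i-rD}-1)+4^{-n}\xi_{-k}+V,
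\]
where $|V|\le4^{-n}/3$, and $V$ has mean $0$ and is independent of the $n+1$ signs displayed.
This expression is positive if all these signs equal $1$, and negative otherwise. Hence
\[
E(m_{i,l}-t_k)^+=2^{-n-1}\cdot\frac{\beta^i}2\,4^{-n}\qquad\text{for every } l\ge k .
\]
So the $k$-th term of \eqref{eq:Stail} changes only at lag $k$, and
$g_k=2^{-D-3}\beta^i8^{-n}\nu_k$. We choose
\[
\nu_k=2^{D+3}\beta^{-i}8^n\,d_k\le2^{D+3}\,8^{k/D}d_k,\qquad k\in\N .
\]
By assumption these numbers have sum at most $1$, and $\nu_0$ receives the remaining mass.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:switch}]
Take the disjoint unions of the sets of classes and of the alphabets. Each class keeps its
density, extended by zero. Let $a_{jj'}=a1_{\{j=j'\}}+(1-a)q_{j'}$. From class $y$ of model $j$,
the new chain moves to class $y'$ of the same model with probability $a_{jj}p^{(j)}_{yy'}$, and
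to class $y'$ of a model $j'\ne j$ with probability $a_{jj'}\pi^{(j')}(y')$. This model is
admissible, with stationary probabilities $q_j\pi^{(j)}(y)$.

The index $J_t$ of the model in use is a Markov chain with transition matrix $(a_{jj'})$, and it
can be read off from $X_t$. Given $J_{-l}^0$, the maximal runs of equal indices in this window
carry independent stationary segments of the corresponding models. Suppose that $J_0=j$, and let
$n\le l$ be largest with $J_{-n}=\cdots=J_0$. The conditional success probability is then
$S_n^{(j)}=S_0^{(j)}+g_1^{(j)}+\cdots+g_n^{(j)}$. Since
$P(J_{-r}=\cdots=J_0=j)=q_ja_{jj}^r$, we obtain
\[
S_l=\sum_jq_j\Bigl(S_0^{(j)}+\sum_{r=1}^la_{jj}^r\,g_r^{(j)}\Bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pos}]
We raise the densities where they are small, and we compensate for this by additional classes.
The law of the observations will not change, and the additional classes will be too improbable
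to affect the maximum in \eqref{eq:S}.

Let $\bar f(x)=\sum_yf_y(x)$, and delete the letters with $\bar f(x)=0$. For small
$\varepsilon>0$ the matrices
\[
U=(1-\varepsilon)\,\mathrm{Id}+\varepsilon\one\pi,\qquad W=U^{-1}TU^{-1}
\]
have positive entries, because $W\to T$ as $\varepsilon\to0$. Their rows sum to $1$, and
\[
T=UWU,\qquad \pi U=\pi W=\pi .
\]
Let $u$ be the smallest entry of $U$. Set $\eta=\min\{(1-\kappa)u^2/2,\ \kappa p/|M|\}$, fix an
integer $N\ge1/\eta$, and define
\[
\varphi_y(x)=\max\{\kappa f_y(x),\eta\bar f(x)\},\qquad
H_x=U\diag\bigl(f_y(x)-\varphi_y(x)\bigr)_{y\in M}\,U .
\]
Since $(1-\kappa)f_y-\eta\bar f\le f_y-\varphi_y\le\bar f$ and the entries of $U^2$ are at most
$1$, we have
\begin{equation}\label{eq:H}
\eta\bar f(x)\le\bigl((1-\kappa)u^2-\eta\bigr)\bar f(x)\le H_x(i,j)\le\bar f(x),
\qquad i,j\in M .
\end{equation}

The new set of classes is $M'=M\cup(M\times M\times[N])$. To each $z\in M'$ we attach a column
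$v_z$, a probability row vector $w_z$, and a function $\varphi_z$ on $\X$:
\[
\begin{array}{llll}
z=y\in M: & v_z=Ue_y, & w_z=e_y^\top U, & \varphi_z(x)=\varphi_y(x);\\[3pt]
z=(i,j,n): & v_z=e_i, & w_z=e_j^\top, & \varphi_z(x)=H_x(i,j)/N .
\end{array}
\]
By the definition of $H_x$,
\begin{equation}\label{eq:sum}
\sum_{z\in M'}\varphi_z(x)\,v_zw_z=UF_xU .
\end{equation}
Each $\varphi_z$ lies between $\eta\bar f/N$ and $\bar f$. So $c_z=\sum_x\varphi_z(x)$ is
positive and finite, and the densities $f'_z=\varphi_z/c_z$ are positive with bounded likelihood
ratios. Put
\[
p'_{zz'}=c_{z'}\,w_zWv_{z'}>0,\qquad \pi'(z)=c_z\,\pi v_z .
\]
Summing \eqref{eq:sum} over $x$ gives $\sum_zc_zv_zw_z=U^2$. Multiplication by $\one$ from the
right gives $\sum_zc_zv_z=\one$, so $(p'_{zz'})$ is stochastic and $\pi'$ is a probability
vector. Multiplication by $\pi$ from the left gives $\sum_z\pi'(z)w_z=\pi$, so $\pi'$ is
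stationary. We have obtained a model satisfying $(A)$.

Sum over the classes at the times $-l,\ldots,-1$ and use \eqref{eq:sum}. In the new model this
gives
\begin{equation}\label{eq:joint}
P(X_{-l}^0=x_{-l}^0,\,Y_0=z)=(\tilde bv_z)\,\varphi_z(x_0),\qquad
\tilde b=\pi\,(UF_{x_{-l}}UW)\cdots(UF_{x_{-1}}UW).
\end{equation}
Here $\tilde b$ is nonnegative, and $\tilde bU$ is the vector $b$ from \eqref{eq:b} for the
original model. In particular, $\tilde b\one=b\one$. By \eqref{eq:S},
\[
\mu:=\kappa\max_{y\in M}b(y)f_y(x_0)\ge\frac{\kappa p}{|M|}\,(b\one)\,\bar f(x_0)
\ge\eta\,(b\one)\,\bar f(x_0).
\]
For $z=y\in M$, the probability \eqref{eq:joint} equals
$\max\{\kappa b(y)f_y(x_0),\,\eta b(y)\bar f(x_0)\}$, and the maximum of this over $y$ is $\mu$.
For an additional class it is at most $(b\one)\bar f(x_0)/N\le\mu$ by \eqref{eq:H}. So the
maximum of \eqref{eq:joint} over $M'$ is exactly $\mu$. Summation over $x_{-l}^0$ shows that the
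new model has success probability $\kappa S_l$.
\end{proof}

\end{document}
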